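# The Cost of Bounded Foresight in Large Dynamic Economies with Aggregate Shocks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the $N$-bounded foresight equilibrium of Islah and Light (2025), agents forecast the economy for $N$ periods, treat it as frozen afterwards, and plan again every period. We ask whether this behavior approaches rational expectations as $N$ grows, and how fast.

For competitive industries whose inverse demand is the Lipschitz gradient of a concave function, the per-period welfare loss and the mean squared price deviation are at most a constant times $(1-\beta)\beta^{N+1}/(1-\beta^{N+1})\le 1/(N+1)$. Forecast errors obey a similar bound. The bounds hold for every continuation rule and every equilibrium selection. When firms turn over, the constant is independent of the discount factor $\beta$, the state space, the shock process and the firms' costs, which need not be convex. For $\beta\ge 1/2$, the welfare rate is attained in some industries whatever constant continuation the agents use. When agents examine an arbitrary finite part of the event tree, the electrical conductance of that part governs the worst-case loss from a decision.

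For household economies, convergence can fail. We construct a Krusell–Smith economy with logarithmic utility, far from the usual calibration, in which three-period-ahead forecasts of capital are wrong by at least five percent about half of the time. This holds for every $N\ge3$, every equilibrium selection, and both continuation rules suggested by Islah and Light.

## 1 Introduction

With heterogeneous agents and aggregate shocks, rational expectations require agents to forecast a cross-sectional distribution along every future history. Moll (2024) argues that this is both intractable and implausible. Islah and Light (2025) propose an alternative, the $N$-bounded foresight equilibrium ($N$-BFE). Agents forecast the distribution consistently with their own plans for $N$ periods, and hold it constant beyond that point. They carry out the first step of their plans and then solve the problem again.

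Islah and Light give conditions for existence and simulate horizons of up to two periods. In their simulations, forecast errors rise with $N$. They argue that the errors must eventually vanish, because the equilibrium approaches rational expectations, but they do not prove this. The question is central to the concept. It determines whether bounded foresight approximates the standard model or remains a different theory at every horizon.

Discounting alone gives a poor answer. Even for a single decision maker, the usual truncation bound is of order $\beta^N/(1-\beta)$, which is useless for patient agents at moderate horizons. In equilibrium, a mistaken belief about distant prices can also travel back through the market without being discounted. This paper studies the question in the two families of models that Islah and Light consider, and the answers differ.

Our first result concerns competitive industries with Lipschitz, downward-sloping demand. Let

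$$\kappa_N=\Big(\sum_{t=1}^{N+1}\beta^{-t}\Big)^{-1}=\frac{(1-\beta)\beta^{N+1}}{1-\beta^{N+1}}\le\min\Big\{\beta^{N+1},\frac1{N+1}\Big\}.$$

The per-period welfare loss from bounded foresight is at most $5\gamma\bar q^{\,2}\tau^2\kappa_N$ (Theorem 1). Here $\gamma$ bounds the slope of inverse demand, $\bar q$ is the range of a firm's output, and $\tau$ measures how long a firm's past choices affect its state. Under turnover, $\tau$ is bounded independently of $\beta$. The horizon needed for a given accuracy then stays bounded as agents become patient, however the continuation is chosen. Mean squared price deviations and forecast errors satisfy corresponding bounds (Theorems 1 and 3).

Our second result is that the rate $\kappa_N$ cannot be improved, even by choosing the constant continuation with full knowledge of the economy (Theorem 2, for $\beta\ge1/2$). The rate has a structural meaning. View the event tree as an electrical network whose edges have conductances equal to discounted probabilities. Then $\kappa_N$ is the effective conductance from the present to the edge of the foresight window. The upper bound, and the lower bound for a single decision, extend to windows of any shape. This covers the selective tree search that motivates the concept, and shows how little such search can gain in the worst case (Corollary 1).

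Our third result is that the convergence claim is false for household economies in general. Theorem 4 gives a Krusell–Smith economy with logarithmic utility, CES production, two aggregate states and serially independent employment risk. Its equilibria oscillate with $N$, and its forecast errors stay bounded away from zero. The example uses extreme parameters and says nothing about standard calibrations.

The upper bound comes from splicing two plans. We run each firm under bounded foresight and under rational expectations with the same shocks. When the two copies meet, they exchange plans with a probability that varies slowly across the event tree. Costs cancel exactly, and the curvature of demand absorbs the first-order error in output.

Several lines of work are close. Hernández-Lerma and Lasserre (1990) bound rolling-horizon errors through discounting or ergodicity of the controlled state. Lin et al. (2012) obtain a $1/N$ rate in online optimization by averaging staggered plans. Gast and Narasimha (2025) report a horizon of order $1/\varepsilon$ for restless bandits, and Narasimha and Gast (2025) give an explicit horizon for a variant with a shrinking window. These two papers have hard budget constraints, which we exclude. They have no aggregate shocks, and their analysis is built around a steady state. Cardaliaguet, Maillet and Yan (2025) prove exponential convergence in the horizon for monotone mean field games with common noise, using a quadratic Hamiltonian and nondegenerate diffusion. Theorem 2 shows that turnover alone gives no exponential rate that is uniform in $\beta$. Woodford (2019) and Eich et al. (2024) study other finite-horizon equilibrium concepts, and Leahy (1993) identifies industries in which freezing capacity is harmless.

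We also borrow several ideas. The link between equilibrium and surplus maximization goes back to Lucas and Prescott (1971). The sum $1/\kappa_N$ is a partial sum of the series in Cass (1972). Our use of two opposite deformations resembles Pfister (1981), and the trigonometric cutoff is that of the IMS localization formula (Cycon et al., 1987). The household example draws on the cycles caused by borrowing constraints and low factor substitution in Woodford (1986) and Reichlin (1986). Evans (1985) studies the failure of iterated expectations to converge in linear models.

## 2 Foresight in a Storage Economy

An informal example shows where $\kappa_N$ comes from. There is one good, and its price, measured from a reference level, equals net purchases. Each firm can store the good for one period only. If $I_t$ is the aggregate stock, the price is $p_t=I_t-I_{t-1}$ and the surplus lost at date $t$ is $p_t^2/2$. Under rational expectations nobody stores.

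Suppose firms wrongly believe that stock held at the end of the window is valuable. Short-lived firms pass the stock to one another, so the mistake reaches the present although no firm holds anything for long. The cheapest way to build one unit over $N+1$ dates solves

$$\min\Big\{\tfrac12\sum_{t=1}^{N+1}\beta^tp_t^2:\ \sum_{t=1}^{N+1}p_t=1\Big\}=\tfrac12\kappa_N .$$

The market is therefore willing to waste about $\kappa_N$ today on a shortcut to that stock. Theorem 1 says that, up to a constant, no industry does worse.

## 3 Model

*Time and aggregate states.* Time is $t=0,1,\ldots$, and $0<\beta<1$. The aggregate state $z_t$ follows a finite Markov chain with transition matrix $P$. A *node* is a history $h=(z_0,\ldots,z_t)$ of positive probability. It has depth $t$, parent $h^-$ and weight $m(h)=\beta^t\Pr(h\mid z_0)$.

*Firms.* There is a unit continuum of firms. A firm has a state $x$ in a compact metric space $X$. It chooses an action $a$ from a nonempty subset $\Gamma(x)$ of a compact metric space, and $\Gamma$ has a closed graph. The *population state* is the distribution of $x$.

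*States' dynamics.* States evolve by $x_t=F(x_{t-1},z_t,a_{t-1},\zeta_t)$. The idiosyncratic shocks $\zeta_t$ are i.i.d. and independent of the aggregate chain.

*Payoff.* A firm has net output $q(x,z,a)\in\mathbb R^d$ and cost $c(x,z,a)$, and earns $p\cdot q-c$ at prices $p$. When aggregate net output is $Q$, prices are $p=\nabla\Phi(z,Q)$. Let $\mathcal Q$ be the convex hull of the range of $q$, and let $\bar q$ be its Euclidean diameter.

**Assumption 1.** (i) The functions $q$ and $c$ are continuous. The function $F$ is measurable, and the law of $F(x,z,a,\zeta)$ is weakly continuous in $(x,a)$.

(ii) For each $z$, the function $\Phi(z,\cdot)$ is concave and differentiable on $\mathbb R^d$, and its gradient is $\gamma$-Lipschitz, where $\gamma>0$.

Assumption 1 is in force for all results about industries. It allows discrete actions and fixed costs, and optimal policies need not be unique.

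### 3.1 The Firms' Optimization Problem

A *plan* $\sigma$ chooses feasible actions as measurable functions of the firm's initial state, a private random seed, and the shocks observed so far. Fix the initial population state. Let $Q^\sigma(h)$ and $c^\sigma(h)$ be expected output and cost given $h$. These are also the aggregates when all firms use $\sigma$. Write $p^\sigma(h)=\nabla\Phi(z,Q^\sigma(h))$, where $z$ is the last entry of $h$. Profit at prices $p$ and total surplus are

$$\Pi_p(\sigma)=\sum_hm(h)\big[p(h)\cdot Q^\sigma(h)-c^\sigma(h)\big],\qquad J(\sigma)=\sum_hm(h)\big[\Phi(z,Q^\sigma(h))-c^\sigma(h)\big].$$

A plan $\sigma$ is a *rational expectations equilibrium* if it maximizes $\Pi_{p^\sigma}$.

*Persistence.* Run two copies of a firm from the same state, with the same shocks, under any two plans. Let $M_t$ be the last date up to $t$ at which their states coincide. Let $L$ be a random variable in $\{0,1,\ldots,\infty\}$ that stochastically dominates $t-M_t$, conditional on any node of depth $t$, for all $t$, all initial states and all pairs of plans. Define

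$$\tau^2=\mathbb E\Big[\Big(\sum_{0\le j<L}\beta^{j/2}\Big)^2\Big],\qquad \Lambda=5\gamma\bar q^{\,2}\tau^2 .$$

The choice $L=\infty$ always works and gives $\tau\le2/(1-\beta)$. The following condition gives a bound that does not involve $\beta$.

**Assumption 2 (turnover).** There is a set of strings of $k$ consecutive idiosyncratic shocks, of probability $\eta>0$, such that two copies of a firm are in the same state after any such string, whatever actions they have taken.

Under Assumption 2 we can take $\tau\le\sqrt2\,k/\eta$. To see this, count blocks of $k$ shocks backwards from $t$. Then $t-M_t$ is dominated by $k$ times a geometric variable with second moment $(2-\eta)/\eta^2$. Exogenous exit and replacement at rate $\eta$ is the case $k=1$. Permanent firm types are allowed, since both copies have the same type.

### 3.2 Bounded Foresight Equilibrium

A *window* is a finite set $T$ of nodes that contains the root and the parent of each of its other nodes. Let $\partial T$ be the set of nodes outside $T$ whose parent is in $T$. Let $T_N$ be the set of nodes of depth at most $N$.

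**Definition 1.** A *$T$-BFE* is a plan $\sigma$ together with beliefs $\hat Q(h)\in\mathcal Q$ such that:

1. The plan $\sigma$ maximizes $\Pi_{\hat p}$, where $\hat p(h)=\nabla\Phi(z,\hat Q(h))$.
2. $\hat Q(h)=Q^\sigma(h)$ for every $h\in T$.

The *continuation is constant* if, outside $T$, the belief $\hat Q(h)$ depends only on the last ancestor of $h$ in $T$. An $N$-BFE is a $T_N$-BFE.

When $q$ depends only on $x$, this includes the $N$-BFE of Islah and Light under any rule for the frozen population state. Our upper bounds allow arbitrary beliefs outside $T$.

On a *rolling path*, a window and an equilibrium are selected at every date, starting from the current aggregate and population states. Only the first actions are carried out. The selection may depend on history in any way. A rolling path is itself a plan.

**Proposition 1.** *Rational expectations equilibria exist and are exactly the maximizers of $J$. Let $\sigma^*$ be one of them, with prices $p^*$ and surplus $J^*$. Every plan $\sigma$ satisfies*

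$$J^*-J(\sigma)\ \ge\ \Pi_{p^*}(\sigma^*)-\Pi_{p^*}(\sigma)+\frac1{2\gamma}\sum_hm(h)\,|p^\sigma(h)-p^*(h)|^2. \tag{1}$$

*In particular, $p^*$ is unique. For fixed beliefs outside $T$, the $T$-BFE exist and are exactly the maximizers of*

$$J^T(\sigma)=\sum_{h\in T}m(h)\Phi(z,Q^\sigma(h))+\sum_{h\notin T}m(h)\,\hat p(h)\cdot Q^\sigma(h)-\sum_hm(h)c^\sigma(h).$$

*A $T$-BFE also exists when each outside belief is a given continuous function of the quantities inside $T$.*

All proofs are in the Appendix.

### 3.3 The Cost of Bounded Foresight

For a function $u$ on the nodes, let

$$\mathcal E(u)=\sum_{h\ne\text{root}}m(h)\big(u(h)-u(h^-)\big)^2 .$$

The *conductance* of a window is

$$\kappa(T)=\min\{\mathcal E(u):\ u(\text{root})=1,\ u=0\text{ outside }T\}.$$

This is the effective conductance from the root to $\partial T$ when the edge into $h$ has conductance $m(h)$ (Lyons and Peres, 2016). Truncation shows that the minimizer takes values in $[0,1]$.

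We have $\kappa(T_N)=\kappa_N$. The Cauchy–Schwarz inequality along each history gives the lower bound, and decrements proportional to $\beta^{-t}$ attain it.

The *loss* of a plan's first decision is $J^*$ minus the largest surplus among plans with the same date-0 distribution of states and actions.

**Theorem 1.** *Suppose that Assumption 1 holds.*

*(i) The first decision of every $T$-BFE has loss at most $\Lambda\kappa(T)$.*

*(ii) Let $\sigma$ be a rolling path whose windows all have conductance at most $\kappa$, and let $p=p^\sigma$. Then*

$$(1-\beta)\big(J^*-J(\sigma)\big)\le\Lambda\kappa,\qquad(1-\beta)\sum_t\beta^t\,\mathbb E|p_t-p_t^*|^2\le2\gamma\Lambda\kappa .$$

*A firm that understands the realized price process gains little from deviating:*

$$(1-\beta)\Big(\max_{\sigma'}\Pi_p(\sigma')-\Pi_p(\sigma)\Big)\le\Lambda\kappa+\bar q\sqrt{2\gamma\Lambda\kappa}.$$

*Under Assumption 2, we can take $\Lambda\le10\gamma\bar q^{\,2}k^2/\eta^2$.*

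The next theorem shows that conductance is the right measure. Call an industry *simple* if $q$ depends only on $x$, inverse demand is linear with $\gamma=1$, $\bar q\le400$, and $L\le3$. For simple industries, $\Lambda$ is bounded by an absolute constant.

**Theorem 2.** *Let $\beta\in[1/2,1)$.*

*(i) Fix any event tree and any window $T\supseteq T_1$. There is a simple one-good industry on this event tree in which every $T$-BFE with constant continuation has first-decision loss at least $\kappa(T)/24$, and has $|p_1-p_1^*|^2\ge\kappa(T)/12$.*

*(ii) For every $N\ge1$, there is a simple two-good industry in which every rolling path $\sigma$ of $N$-BFE with constant continuation satisfies*

$$(1-\beta)\big(J^*-J(\sigma)\big)\ge2^{-16}\kappa_N .$$

Among simple industries, the worst-case per-period loss is therefore of order $\kappa_N$, uniformly over $\beta\ge1/2$ and $N\ge1$. This is so whether the constant continuation is chosen as well as possible or as badly as possible. The loss is of order $1/N$ when $N\le1/(1-\beta)$, and of order $(1-\beta)\beta^N$ for longer horizons.

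One might hope to do much better by following likely histories deeply and pruning the others. Entropy limits this gain.

**Corollary 1.** *Suppose that every row of $P$ has entropy at least $H>0$. Then every window satisfies*

$$\kappa(T)\ge\frac{1-\beta}{\beta^{-s}-1},\qquad s=\frac{\log|\partial T|}{H}.$$

The right side tends to $H/\log|\partial T|$ as $\beta\uparrow1$. In that limit, by Theorem 2(i), a window that guarantees loss $\varepsilon$ in all simple industries must have exponentially many nodes in $1/\varepsilon$, whatever its shape. By Theorem 1, the full window of depth $O(1/\varepsilon)$ suffices.

## 4 Applications

### 4.1 Dynamic Oligopoly Models

Both industry models in Islah and Light satisfy our assumptions.

In the capacity model, $q(x)$ is capacity, and the price is $z$ times a decreasing function of total capacity. If that function is Lipschitz, as in their linear specification, its integral gives $\Phi$.

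In the quality ladder model, $q(x)=(x+1)^{\theta_1}$ and $\Phi(z,Q)=z\tilde c\log Q$. The set $\mathcal Q$ is a compact interval of positive numbers, and we extend $\Phi$ linearly outside it.

In both models the state lies in $\{0,\ldots,\bar x\}$. An investment $a\le\bar a$ succeeds when a uniform draw is below $a/(1+a)$. Independently, the state depreciates with probability $\delta$. With probability $\delta/(1+\bar a)$, every feasible investment fails and depreciation occurs. After $\bar x$ such draws in a row, every firm is at zero. Hence Assumption 2 holds with $k=\bar x$ and $\eta=(\delta/(1+\bar a))^{\bar x}$.

Rolling equilibria in these models therefore converge to rational expectations, uniformly in the discount factor. This value of $\eta$ is crude, and the bound does not show that one or two periods of foresight are enough.

### 4.2 Heterogeneous Firms in General Equilibrium

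Consider lumpy-investment economies with a representative household, in the style of Khan and Thomas (2008). Let $q$ list a firm's net output of the consumption good and its net output of leisure. Let $\Phi$ be the household's utility, so that prices are marginal utilities.

Theorem 1 applies if states and actions are compact, the primitives are continuous, and utility satisfies Assumption 1(ii). The last condition requires modifying logarithmic utility near zero consumption. With exogenous exit and replacement at rate $\eta$, the per-period welfare loss is at most $10\gamma\bar q^{\,2}/(\eta^2(N+1))$. Fixed adjustment costs do not affect this bound.

## 5 Foresight Error

A forecast made at date $t$ can be wrong even inside the window, because firms later revise their plans. Let $p^f_{t+j}$ be the price that the date-$t$ equilibrium assigns to the history that then occurs. Let $p_{t+j}$ be the realized price.

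**Theorem 3.** *(i) Suppose that Assumption 1 holds. On every rolling path of $N$-BFE, after every history, and for all $j\le N$,*

$$\mathbb E_t\,|p^f_{t+j}-p_{t+j}|^2\le4(j+2)\,\gamma\Lambda\,\kappa_{N-j}.$$

*(ii) For every $\beta\in[1/2,1)$ and $N\ge3$, there is a simple one-good industry in which every rolling path of $N$-BFE with constant continuation has $|p^f_3-p_3|^2\ge\kappa_{N-3}/48$.*

Forecast errors in industries thus vanish, as Islah and Light expected. We now show that they need not vanish in their household model.

*Households.* Utility is logarithmic, $\beta=1/2$, and households save in capital and cannot borrow. The economy starts in a slump, with every household holding three units of capital.

*Aggregate states.* Productivity is $z=1$ in a *slump* and $z=30$ in a *boom*. Let $\varepsilon=1/1000$. A slump is always followed by a boom. A boom is followed by a slump with probability $1-\varepsilon$. This chain is irreducible and aperiodic, and slumps have long-run frequency above $0.49$.

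*Technology.* Let $n$ be a large integer. Output is $zf(K)$, where $f(K)=K(1+K^n)^{-1/n}$. The fraction $r=(2/5)^n$ of capital survives depreciation. The gross return and the wage are

$$R=r+zf'(K),\qquad w=zK^{n+1}f'(K),\qquad\text{where } f'(K)=(1+K^n)^{-1-1/n}.$$

*Labor.* Each period, a household is employed with probability $\varepsilon$, independently of its past. An unemployed household has productivity $e=(8/9)^n$ in a boom and zero in a slump. The productivity of the employed is set so that aggregate labor equals one. As in Krusell and Smith (1998), individual risk depends on the aggregate state, and income can be zero.

In an $N$-BFE, households forecast $K$ consistently with their saving for $N$ periods. Afterwards they freeze it at its date-$N$ value (the *last-state rule*) or at its average over dates $0,\ldots,N$ of the history (the *averaging rule*). These are the two rules that Islah and Light suggest.

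**Theorem 4.** *For all sufficiently large $n$, the following holds for every $N\ge3$ and both rules. Rolling paths of $N$-BFE exist. Take any such path and any slump date $t$, and suppose that $t+2$ is also a slump, which has probability $0.999$. Then:*

*(i) The date-$t$ forecast of $K_{t+3}$ is wrong by at least $0.03$, which is at least five percent of the realized value.*

*(ii) Every rational expectations equilibrium from the date-$t$ state differs from the realized path by at least $0.005$ in $K_{t+1}$ or in $K_{t+3}$.*

*(iii) Under the last-state rule, $K_{t+1}\ge0.46$ if $N\equiv0,1\pmod4$, and $K_{t+1}\le0.43$ otherwise.*

The mechanism is a chain of reversals. High capital in the next boom but one means high wages then, so households save less now. Low capital then has the opposite effect. Forecast capital therefore alternates between high and low from one boom to the next, and the end of the window fixes the phase. Because the window moves forward, the predicted reversal never arrives.

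## 6 Conclusion

In competitive industries with Lipschitz demand and turnover, bounded foresight approaches rational expectations uniformly in patience and heterogeneity. The conductance of the foresight window governs the worst-case cost. In household economies, forecast errors can persist at every horizon, even with logarithmic utility.

Two questions remain open here. Our lower bounds fix $\tau$ at a constant, so they do not determine the best dependence on persistence. We also do not know whether bounded foresight converges in the standard Krusell–Smith calibration.

## A Appendix

We suppress the argument $z$ of $\Phi$. Assumption 1(ii) implies the following inequality (Nesterov, 2004, Theorem 2.1.5):

$$\Phi(y')\le\Phi(y)+\nabla\Phi(y)\cdot(y'-y)-\frac1{2\gamma}|\nabla\Phi(y')-\nabla\Phi(y)|^2. \tag{2}$$

### A.1 Upper Bounds

**Proof of Proposition 1.** A plan induces a joint law of $(x,a)$ at each node. The induced families are exactly those that are supported on the graph of $\Gamma$, have the given initial marginal, and respect the transition law. Indeed, disintegration turns any such family into a randomized Markov plan.

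These families form a convex set, which is compact in the product weak topology. Both $J$ and $J^T$ are continuous and concave on it, so they attain their maxima. A plan is a maximizer exactly when it maximizes the linearization at that plan. This is the equilibrium condition in each case.

Summing (2) with $y=Q^{\sigma^*}(h)$ and $y'=Q^\sigma(h)$ gives (1).

For the last claim, map a vector of quantities on $T$ to the set of quantities on $T$ generated by maximizers of the resulting $J^T$. This correspondence has nonempty convex values and a closed graph, so Kakutani's theorem applies. ∎

The main step is the following lemma.

**Lemma 1 (splicing).** *Let $A$ be a $T$-BFE. Let $u$ take values in $[0,1]$, with $u(\mathrm{root})=1$ and $u=0$ outside $T$. There is a plan $C$ with*

$$J^*-J(C)\le\Lambda\,\mathcal E(u)$$

*that coincides with $A$ at every node $h$ such that $u=1$ at $h$ and at all ancestors of $h$.*

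**Proof.** Let $B$ be a rational expectations equilibrium from the same initial state. Put $\theta=\pi u/2$ and $\varphi=\sin^2\theta$. Given a node, the subscript $j$ denotes evaluation at its ancestor of depth $j$.

*Step 1: two spliced plans.* Each firm simulates $A$ and $B$ using its own initial state and shocks. Let $M_t$ be the last date up to $t$ at which the simulated states coincide. The firm also draws an independent uniform variable $U$ on $[0,1]$.

At date $t$, plan $C$ takes the action of $A$ if $U\le\varphi_{M_t}$, and the action of $B$ otherwise. Plan $D$ does the opposite. These plans switch only at dates when the simulated states coincide. By induction, the firm is always in the state of the plan it is following, so both plans are feasible. Also, $C$ follows $A$ as long as $u$ has stayed equal to one.

At every date, $C$ and $D$ use the same two state-action pairs as $A$ and $B$. Hence $c^C+c^D=c^A+c^B$ at every node. At a node $h$ of depth $t$, writing $\varphi=\varphi_t$, averaging over $U$ gives

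$$Q^C=\varphi Q^A+(1-\varphi)Q^B+\xi,\qquad Q^D=(1-\varphi)Q^A+\varphi Q^B-\xi,$$

where

$$\xi=\mathbb E\big[(\varphi_{M_t}-\varphi_t)(q^A_t-q^B_t)\mid h\big].$$

Let $b(h)=\mathbb E[(\theta_{M_t}-\theta_t)^2\mid h]$ and $\nu=\sin2\theta_t\ge0$, so that $\nu^2=4\varphi(1-\varphi)$. The second derivative of $\sin^2$ is at most $2$ in absolute value. Taylor's theorem and Jensen's inequality therefore give

$$|\xi|\le\bar q\,\big(\nu\sqrt b+b\big). \tag{3}$$

*Step 2: comparison at each node.* Since $A$ maximizes $J^T$ and costs cancel,

$$J(B)-J(C)\le J(B)-J(C)+J^T(A)-J^T(D)=\sum_hm(h)G(h),$$

where

$$G=\begin{cases}\Phi(Q^A)+\Phi(Q^B)-\Phi(Q^C)-\Phi(Q^D)&\text{on }T,\\ \Phi(Q^B)-\Phi(Q^C)+\hat p\cdot(Q^A-Q^D)&\text{outside }T.\end{cases}$$

We claim that $G\le2\gamma\bar q^{\,2}b$ at every node.

Outside $T$ we have $\varphi=\nu=0$, so $Q^A-Q^D=Q^C-Q^B=\xi$. Concavity and (3) give

$$G\le(\hat p-p^C)\cdot\xi\le\gamma\bar q^{\,2}b .$$

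On $T$, apply (2) at $y=Q^C$ to $y'=Q^A$ and $y'=Q^B$, with weights $\varphi$ and $1-\varphi$. Apply it at $y=Q^D$ with the weights reversed. Adding the four inequalities gives

$$G\le(p^D-p^C)\cdot\xi-\frac1{2\gamma}\Big[\varphi|p^A-p^C|^2+(1-\varphi)|p^A-p^D|^2+(1-\varphi)|p^B-p^C|^2+\varphi|p^B-p^D|^2\Big].$$

Let $g=|p^C-p^D|$, so that $g\le\gamma\bar q$. For any vectors $v,v'$ we have $\varphi|v|^2+(1-\varphi)|v'|^2\ge\varphi(1-\varphi)|v-v'|^2$. Hence the bracket is at least $2\varphi(1-\varphi)g^2=\nu^2g^2/2$. By (3),

$$G\le\Big(\bar q\sqrt b\,\nu g-\frac{(\nu g)^2}{4\gamma}\Big)+g\bar qb\le\gamma\bar q^{\,2}b+\gamma\bar q^{\,2}b .$$

This proves the claim.

*Step 3: summation.* Let $d_t=|u_t-u_{t-1}|$ for $t\ge1$, and $d_t=0$ for $t\le0$. Then $\sum_t\beta^t\mathbb E d_{t-j}^2=\beta^j\mathcal E(u)$ for every $j\ge0$.

The node $h$ determines $d_1,\ldots,d_t$. Take $L$ independent of the aggregate chain. Stochastic dominance gives

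$$b(h)\le\frac{\pi^2}4\,\mathbb E_L\Big[\Big(\sum_{j<L}d_{t-j}\Big)^2\Big].$$

For each value of $L$, Minkowski's inequality gives

$$\sum_t\beta^t\,\mathbb E\Big(\sum_{j<L}d_{t-j}\Big)^2\le\Big(\sum_{j<L}\beta^{j/2}\Big)^2\mathcal E(u).$$

Thus $\sum_hm(h)b(h)\le(\pi^2/4)\tau^2\mathcal E(u)$. Since $\pi^2/2<5$, the lemma follows. ∎

**Proof of Theorem 1.** Part (i) is Lemma 1, applied to the function $u$ that attains $\kappa(T)$.

For (ii), let $J_t$ be the largest surplus among plans that agree with $\sigma$ before date $t$. Then $J_0=J^*$. Also $J_t\to J(\sigma)$, because payoffs are bounded. The continuation problems at nodes of depth $t$ are separate, and each depends only on the aggregate and population states there. Hence $J_t-J_{t+1}$ is $\beta^t$ times the expected loss of the date-$t$ decision. By part (i),

$$J_t-J_{t+1}\le\beta^t\Lambda\kappa. \tag{4}$$

Summing over $t$ gives the welfare bound, and (1) gives the price bound.

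For any plan $\sigma'$,

$$\Pi_p(\sigma')-\Pi_p(\sigma)\le\Pi_{p^*}(\sigma^*)-\Pi_{p^*}(\sigma)+\bar q\sum_hm(h)|p(h)-p^*(h)| .$$

By (1), the first difference on the right is at most $J^*-J(\sigma)$. The weights $(1-\beta)m(h)$ sum to one, so the Cauchy–Schwarz inequality bounds the last sum. ∎

**Proof of Theorem 3(i).** Restart time at $t$, and let $p^*$ be the rational expectations prices from the current state.

Choose $u=1$ up to depth $j$, with decrements proportional to $\beta^{-i}$ at depths $i=j+1,\ldots,N+1$. Then $\mathcal E(u)=\beta^j\kappa_{N-j}$. The plan from Lemma 1 generates the forecast prices up to depth $j$. So (1) gives

$$\mathbb E|p^f_j-p^*_j|^2\le2\gamma\Lambda\kappa_{N-j}.$$

By (4), $J^*-J_{j+1}\le(j+1)\Lambda\kappa_N$. Also $\kappa_N\le\beta^j\kappa_{N-j}$. Applying (1) to a plan that attains $J_{j+1}$ gives

$$\mathbb E|p_j-p_j^*|^2\le2(j+1)\gamma\Lambda\kappa_{N-j}.$$

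Combine the two bounds using $|v+v'|^2\le2|v|^2+2|v'|^2$. ∎

### A.2 Lower Bounds

We build industries from finitely many *projects*. A project is launched at a node, where its intensity is chosen from a compact interval. Over the next three dates it yields net outputs proportional to the intensity, with coefficients that may depend on the node. It may also have a convex cost.

To fit the model, divide the firms into four permanent groups of equal mass. Group $t\bmod4$ runs the projects launched at date $t$, at four times the stated scale. Enlarge the aggregate state so that it records the node until all projects have ended. This leaves the event tree and its weights unchanged.

A firm's state records its group, the aggregate state and the intensities of its running projects. Output then depends only on the firm's state. Every fourth date the firm has no running projects, so $L\le3$. The coefficients below give $\bar q\le400$. From now on, intensities mean averages within the relevant group.

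**Proof of Theorem 2(i).** Write $\kappa=\kappa(T)$, and define $\lambda>0$ by $\beta\lambda^2=\kappa/3$. Since $\kappa\le\beta$, we have $\lambda<1$. Let $\alpha(h)=1$ on $\partial T$ and $\alpha(h)=0$ elsewhere, and let $\Phi=-\frac12(Q-\alpha(h))^2$. There are three kinds of projects, all without cost.

- A project of fixed intensity supplies $\alpha(h)$ at $h$.
- A pilot project, launched at the root, has intensity $I_1\in[0,1]$. It yields $-\lambda$ at date 1 and matures at date 2. We put $I(h)=I_1$ at depths 0 and 1.
- For each $h\in T$ of depth at least 2, a storage project launched at $h^-$ has intensity $I(h)\in[0,1]$. It yields $-1$ at $h$ and matures at the children of $h$.

A unit that matures at a node of $T$ yields $+1$ there. A unit that matures at a node of $\partial T$ yields $\beta$ there and $-1$ at the next date.

Always $J\le0$, and zero storage gives $J=0$. Thus $J^*=0$ and $p^*=0$.

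Under a constant continuation $\hat Q$, a unit that matures at $h\in\partial T$ is believed to earn

$$m(h)\big[\beta(1-\hat Q)+\beta\hat Q\big]=\beta m(h).$$

This does not depend on $\hat Q$. Up to an additive constant, therefore,

$$J^T(I)=-\frac\kappa6I_1^2-\frac12\sum_{h\in T\setminus\{\text{root}\}}m(h)\big(I(h)-I(h^-)\big)^2+\beta\sum_{h\in\partial T}m(h)I(h^-).$$

Let $I$ be an equilibrium. Put $v=1-I$ on $T$ and $v=0$ elsewhere, and note that $\beta v\ge v^2/2$. Comparing with $I\equiv1$ gives

$$0\ \ge\ J^T(1)-J^T(I)\ \ge\ -\frac\kappa6(1-I_1^2)+\frac12\mathcal E(v)\ \ge\ -\frac\kappa6(1-I_1^2)+\frac\kappa2(1-I_1)^2 .$$

This forces $I_1\ge1/2$. The date-1 price is $\lambda I_1$, and its square is at least $\kappa/12$. Any plan with this first decision loses at least $\kappa I_1^2/6\ge\kappa/24$ at date 1. ∎

**Proof of Theorem 3(ii).** Take the industry of the preceding proof for a deterministic event tree and the window $T_{N-2}$, and delay it by two idle dates. At date 0, the preceding proof gives $|p_3^f|^2\ge\kappa_{N-2}/12$.

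The pilot is actually launched at date 2. By then the window contains every date with nonzero output, so the equilibrium maximizes true surplus and $p_3=0$. Finally, $1/\kappa_{N-2}=\beta^{-1}(1+1/\kappa_{N-3})\le4/\kappa_{N-3}$. ∎

**Proof of Theorem 2(ii).** The event tree is deterministic. Let $\ell$ be the least odd integer with $\beta^{\ell-1}\le1/2$. Then $\ell\ge3$ and $\beta^\ell>1/16$. Put $c_0=\kappa_N/512$ and $c_j=c_0\beta^{-2j}$, so that $c_j\le\kappa_N/2$ for $j\le\ell$.

For odd $t\le\ell$, put $\alpha_{t+N}=40(-1)^{(t-1)/2}$. Put $\alpha_j=0$ at all other dates. At date $j$, let

$$\Phi=-\tfrac12Q_1^2-\tfrac12(Q_2-\alpha_j)^2 .$$

The following projects are launched at date $j-1$, for $j\ge1$.

- For $j\le\ell+N$, storage has intensity $I_j\in[-1,1]$. It yields $-1$ of good 1 at date $j$ and $+1$ at date $j+1$. If $j\equiv N\pmod2$, it also yields $\beta$ of good 2 at date $j+1$ and $-1$ at date $j+2$.
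- For $j\le\ell$, a trade supplies $v_j\in[-3,3]$ of good 1 at date $j$, at cost $c_j|v_j|$.
- For $j\le\ell+N+2$, a flexible project supplies any amount in $[-42,42]$ of good 2 at date $j$, at no cost.

Set the intensities of absent projects to zero. Again $J^*=0$. The price of good 1 is $p_j=I_j-I_{j-1}-v_j$, and every belief has $|\hat Q_1|\le16$.

Fix an odd $t\le\ell$, and consider the equilibrium formed at date $t-1$. Its window ends at $t'=t+N-1$. Suppose that $\alpha_{t'+1}=40$; the other sign is symmetric. We claim that $I_t\ge1/2$.

The price of good 2 is zero at dates $t,\ldots,t'$. Otherwise the flexible project would be at a bound, which would reverse the sign of the price. Hence, for $t\le j<t'$, a unit of $I_j$ earns $-p_j+\beta p_{j+1}$ in date-$j$ units. For $j=t'$, the terms in $\hat Q_2$ cancel, and a unit earns

$$-p_{t'}-\beta\hat Q_1+40\beta^2\ \ge\ -p_{t'}+2 .$$

We have $p_t\le c_t$, since otherwise $v_t=3$ and $p_t<0$. Now suppose that $I_t<1/2$. We show by induction that $I_j<1$ and $p_j\le c_t\beta^{t-j}$ for $t\le j\le t'$.

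If this holds up to some $j<t'$, then $I_j<1$ implies $\beta p_{j+1}\le p_j$. So $p_{j+1}\le c_t\beta^{t-j-1}<c_{j+1}$. This gives $v_{j+1}\le0$, and hence $I_{j+1}-I_j\le c_t\beta^{t-j-1}$. Summing these increments gives $I_{j+1}<1/2+c_t/\kappa_N\le1$, which completes the induction.

In particular $I_{t'}<1$ and $p_{t'}\le1/2$. But storage at $t'$ is then strictly profitable, so $I_{t'}=1$. This contradiction proves the claim.

The realized $I_t$ therefore alternates between at least $1/2$ and at most $-1/2$ along the odd dates up to $\ell$. For each odd $t\le\ell-2$, some $j\in\{t+1,t+2\}$ has $|I_j-I_{j-1}|\ge1/2$. The surplus lost at that date is at least

$$\min_v\Big\{\tfrac12(I_j-I_{j-1}-v)^2+c_0|v|\Big\}\ge\frac{c_0}2-\frac{c_0^2}2\ge\frac{c_0}4 .$$

Surplus is nonpositive at all other dates. Thus

$$J^*-J(\sigma)\ge\frac{c_0}4\cdot\frac{\beta^3(1-\beta^{\ell-1})}{1-\beta^2}\ge\frac{c_0}{128(1-\beta)}=\frac{2^{-16}\kappa_N}{1-\beta}. \qquad∎$$

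**Proof of Corollary 1.** Let $S$ be the depth at which the aggregate history leaves $T$, and let $g(s)=(1-\beta)/(\beta^{-s}-1)$. The Cauchy–Schwarz inequality along each history gives $\kappa(T)\ge\mathbb Eg(S)$. Since $g$ is convex, $\kappa(T)\ge g(\mathbb ES)$.

By the chain rule, the exit node has entropy at least $H\,\mathbb ES$. Its entropy is also at most $\log|\partial T|$. Since $g$ is decreasing, the result follows. ∎

### A.3 The Household Economy

**Proof of Theorem 4.** Throughout, $o(1)$ refers to $n\to\infty$, uniformly in $N$, the node and the equilibrium. We use three estimates:

- For $K\le0.6$: $R=z(1+o(1))$ and $w=zK^{n+1}(1+o(1))$.
- For $K\ge1.7$: $w=z(1+o(1))$ and $R\le31\cdot1.7^{-n}$.
- For $K\ge3$: $R=r(1+o(1))$.

*Step 1: households.* Under any beliefs, $r\le R\le31$ and $w\le30$. So the value $V(x)$ of cash on hand $x>0$ is finite. Let $c$ be optimal consumption, $a=x-c$ and $\mu=x/c$. Primes denote next-period values.

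For $\lambda>1$, a household with cash $\lambda x$ can consume the extra cash at once. Also, any of its plans, divided by $\lambda$, is feasible from $x$. Hence

$$V(x)+\log\big(1+(\lambda-1)\mu\big)\le V(\lambda x)\le V(x)+2\log\lambda .$$

Letting $\lambda\downarrow1$ gives $\mu\le2$.

The Euler condition is $1/c\ge\frac12\mathbb E[R'/c']$, with equality if $a>0$. Multiplying by $a$ and using $R'a\le x'$ gives

$$\mu\le1+\tfrac12\mathbb E\mu'. \tag{5}$$

In a boom, next period's income is zero with probability $(1-\varepsilon)^2$, and in that event $c'\le R'a$. The Euler condition then gives $a\ge\frac12(1-\varepsilon)^2c$. Thus every household saves between $0.3$ and $0.5$ of its cash in a boom.

*Step 2: the range of capital.* Call a boom that follows a slump a *recovery*. Call capital *regular* at a node if $K\in[0.4,0.6]$ at a recovery, and $K\in[3,16]$ at any other node. We show that regularity passes from a node to its children inside the window.

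Aggregate cash is $RK+w$. It equals $30K+o(1)$ in a recovery and $30+o(1)$ in any other boom. By Step 1, next period's capital lies in $[3,16]$ in both cases.

At a slump date $t$, aggregate cash is $1+o(1)$. So $K_{t+1}\le1/2+o(1)\le0.6$.

Call a household *typical* if it is employed at $t$ and its gross capital income is at most one. Its cash satisfies $500\le x\le1100$. By Markov's inequality, all other households together hold cash at most $RK(1+w/\varepsilon)=o(1)$. Up to $o(1)$, therefore, $K_{t+1}$ is a weighted average of the saving rates of typical households.

Follow a typical household along the branch on which dates $t+1$, $t+2$, $t+3$ are a boom, a slump and a boom, and the household is unemployed at all three. This branch has probability $\rho=(1-\varepsilon)^4>0.996$. Let $\hat c_j$ be its planned consumption at $t+j$ on this branch, divided by the believed return $R_{t+1}\cdots R_{t+j}$. The Euler inequalities give $\hat c_j\ge\rho\,2^{-j}c$ for $j\le3$.

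Discounted in the same way, its labor incomes at the three dates are $o(1)$, $0$ and

$$Y=\frac{e\,w_{t+3}}{R_{t+1}R_{t+2}R_{t+3}} .$$

Since it cannot borrow,

$$\tfrac74\rho c\le x+o(1),\qquad\tfrac{15}8\rho c\le x+Y+o(1). \tag{6}$$

The first inequality gives a saving rate of at least $0.426-o(1)$, so $K_{t+1}\ge0.4$. Capital is therefore regular throughout every $N$-BFE, every rolling path and every rational expectations equilibrium. Cash stays positive, because all households save in booms and all have income in the boom after a slump.

*Step 3: existence.* Take any regular assignment of capital to the nodes of the window, with the root fixed, and let households optimize at the resulting prices. The estimates in Step 2 use only that prices come from regular capital and that current mean wealth lies in the regular range. So the implied mean wealth is again regular.

This self-map of a compact box is continuous. Indeed, suppose that returns and wages at depth $j$ change by a factor of at most $\lambda_j\ge1$. Dividing consumption and saving at depth $i$ by $\lambda_1\cdots\lambda_i$ keeps a plan feasible. So values change by at most $2\sum_j2^{-j}\log\lambda_j$. Values, and hence the unique optimal policies, are continuous in beliefs. All wealth distributions have finite support.

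Brouwer's theorem now gives an $N$-BFE. On the infinite tree, the Schauder–Tychonoff theorem gives a rational expectations equilibrium in the same way.

*Step 4: saving in a slump.* We claim that

$$Y\le1\ \Longrightarrow\ K_{t+1}\ge0.46,\qquad\qquad Y\ge4000\ \Longrightarrow\ K_{t+1}\le0.43. \tag{7}$$

If $Y\le1$, the second inequality in (6) and $x\ge500$ give a saving rate of at least $0.463-o(1)$.

Suppose that $Y\ge4000$, and consider date $t+2$ on the branch. The next date is a boom, with discounted income at least $Y$ whether or not the household is employed. Since $\mu\le2$, discounted consumption then is at least $Y/2$. If the household saved at $t+2$, the Euler equation would give $\hat c_2\ge Y$. This exceeds its discounted cash, which is at most $x+o(1)$.

So $\mu=1$ at $t+2$ on the branch. Applying (5) twice, with $\mu\le2$ off the branch, gives $\mu\le1.5+\varepsilon$ at $t+1$ and $\mu\le1.75+\varepsilon$ at $t$. The saving rate is at most $1-1/1.751<0.429$. This proves (7).

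*Step 5: alternation.* If $t+3$ is inside the window, then $e/r=0.45^{-n}$ gives

$$Y=(1+o(1))\,\frac{K_{t+3}}{30}\Big(\frac{K_{t+3}}{0.45}\Big)^n .$$

Hence, for large $n$, in every $N$-BFE and in every rational expectations equilibrium,

$$K_{t+3}\le0.445\ \Longrightarrow\ K_{t+1}\ge0.46,\qquad K_{t+3}\ge0.455\ \Longrightarrow\ K_{t+1}\le0.43. \tag{8}$$

Call a recovery *high* if $K\ge0.46$ and *low* if $K\le0.43$. Take an $N$-BFE formed in a slump at date 0, and follow the history on which slumps and booms alternate. Let $t+1\in\{N-1,N\}$ be the last recovery in the window, and let $K^C$ be the frozen capital.

- Under the last-state rule with $N$ odd, $K^C\in[0.4,0.6]$. The three returns in $Y$ are close to $30$, $1$ and $30$, so $Y=o(1)$. The last recovery is high.
- Under the last-state rule with $N$ even, $K^C\ge3$. Under the averaging rule, $K^C\ge1.7$, because at least half of the dates are slumps. In both cases $R_{t+2}$ and $R_{t+3}$ are at most $31\cdot1.7^{-n}$, and $w_{t+3}=30+o(1)$. So $Y$ is at least a constant times $(8\cdot1.7^2/9)^n$, which diverges. The last recovery is low.

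By (8), the earlier recoveries alternate between high and low. Thus the type of $K_1$ depends only on $N$ and the rule, and the forecast of $K_3$ has the opposite type. Counting the alternations gives (iii).

Now return to a rolling path with slumps at $t$ and $t+2$. The realized $K_{t+3}$ is the first step of the equilibrium formed at $t+2$. It therefore has the same type as $K_{t+1}$, while its date-$t$ forecast has the opposite type. The error is at least $0.46-0.43=0.03$, and the realized value is at most $0.6$. This proves (i).

Finally, suppose that a rational expectations equilibrium is within $0.005$ of the realized $K_{t+3}$. By (8), its date-$(t+1)$ capital has the opposite type, so it differs from the realized $K_{t+1}$ by at least $0.03$. This proves (ii). ∎
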